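# Efficient matrix factorization for multivariate time series with arbitrary structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure in the latent series or in the loadings lowers the risk of matrix factorization, but the estimators that exploit it are often intractable. We consider a matrix of rank $k$ observed in white Gaussian noise, whose two factors lie in arbitrary compact, symmetric, star-shaped sets. We enlarge both sets by a radius $r$ and assume that each factor alone can then be denoised with precision of order $r$. We prove that the matrix can be estimated with squared error $r^2+\rho^2$, where $\rho$ is the low-degree detection radius of the enlarged class. For fixed rank and degree, this takes polynomial time at the price of an arbitrarily small power of the size of the problem, and quasi-polynomial time at the price of logarithmic factors. The algorithm calls the two denoisers and uses three tensors that do not depend on the data, whose precomputation is not counted. Up to the same factors, no low-degree estimator does better.

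## 1. Introduction

A collection of $d$ time series of length $T$ is often modelled as $\mathbf X=\mathbf M+\varepsilon$, where $\mathbf M=\mathbf{UW}$ has small rank $k$. The rows of $\mathbf W$ are latent series and $\mathbf U$ contains their loadings. Alquier and Marie [1] asked whether knowledge of the temporal structure improves the estimation of $\mathbf M$, and proved that it does. For instance, the squared error drops from $k(d+T)$ to $k(d+\tau)$ when the series are $\tau$-periodic. Missing data are treated in [2].

Their estimator minimizes the empirical risk over an arbitrary constraint set. For periodicity and Sobolev smoothness, it amounts to a projection followed by a singular value decomposition. Many structures of interest are not linear, however: jumps, unknown frequencies, shape constraints, or loadings that are sparse, nonnegative or clustered. The minimization is then intractable in general, even when a single series with that structure is easy to denoise. The question becomes how much of the improvement an algorithm can obtain.

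General minimax theories for structured matrices [7, 14] leave computation aside. Computational limits have been studied one structure at a time, notably for sparsity [4, 6, 17, 21] and tensors [22]. The closest work is that of Wang, Lou and Pananjady [20]. For one spike in a union of subspaces, they analyse a projected power method and its initialization, and give matching evidence of hardness for path and tree sparsity.

There is also a general method for lower bounds. It bounds the moments of $\langle \mathbf M,\mathbf M'\rangle$ for two independent draws from a prior, and concludes that polynomials of low degree cannot detect the signal [3, 12, 15]. See [16, 18] for recent developments. When this calculation gives no obstruction, an estimator does not follow: for a planted submatrix, estimation is harder than detection for low-degree polynomials [19].

We prove a converse for low-rank matrices. Let the two factors lie in arbitrary compact, symmetric, star-shaped sets, each enlarged by the precision $r$ at which it can be denoised. Let $\rho_D$ be the largest norm at which the calculation in degree $D$ gives an obstruction for some prior on this class. Then an algorithm estimates $\mathbf M$ with squared error $r^2+\rho_D^2$, and no estimator of degree $D$ does better, up to the factors given in Theorems 3.1 and 3.3. Structured factorization thus reduces to two vector denoising problems and one moment calculation. We need no convexity, permutation invariance, incoherence or gap between singular values.

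The table gives the rates for fixed $k$, up to those factors. In the last two columns, $s$ of the $d$ series carry a signal of order one, and $\bar s=s\wedge\sqrt d$.

| | arbitrary sets | $\tau$-periodic series | $\beta$-smooth series, $\beta\ge 1/2$ |
|---|---|---|---|
| order of $\mathbb E\Vert\widehat{\mathbf M}-\mathbf M\Vert_F^2$ | $r^2+\rho_D^2$ | $s+\tau+\bar s\sqrt\tau$ | $s+(sT)^{\frac1{2\beta+1}}+(\bar s^{4\beta}sT)^{\frac1{4\beta+1}}$ |

The main difficulty is that a test yields only a very weak correlation with the signal, and the data cannot be split often enough to accumulate many such correlations. We show that a correlation with one factor pays for many adaptive uses of a test on the other factor, and that these return a larger correlation. Progress is measured by a determinant, as in the maximal-volume method of Goreinov and Tyrtyshnikov [10]. We also use Gaussian cloning [6] and reverse hypercontractivity [5]. The lower bound rests on an anti-concentration inequality of Kane [13], which was applied to testing in [8].

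There are three restrictions. The noise is Gaussian with known covariance. The algorithm stores three tensors that depend on the class, and we do not bound the cost of finding them. Finally, the lower bound involving $\rho_D$ concerns low-degree estimators, and such bounds need not extend to all algorithms for every class [11].

Section 2 introduces the model. Section 3 contains the risk bounds and two applications, and Section 4 treats unknown structure. All proofs are in Section 5.

## 2. Setting of the problem and notation

We observe
$$\mathbf X=\mathbf M+\varepsilon\in\mathbb R^{d\times T},$$
where the entries of $\varepsilon$ are independent $\mathcal N(0,1)$ variables. If the rows of $\varepsilon$ are instead independent $\mathcal N(0,\Sigma_\varepsilon)$ vectors with $\Sigma_\varepsilon$ known, adding independent noise makes them white with variance $\|\Sigma_\varepsilon\|_{\rm op}$. The upper bounds then apply after rescaling.

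We write $\|\cdot\|$ for Euclidean norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The letter $\xi$ denotes a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

Let $K_1\subset\mathbb R^d$ and $K_2\subset\mathbb R^T$ be nonempty compact sets, contained in the ball of radius $L$, such that $tK_j\subset K_j$ for $|t|\le1$. Fix $1\le k\le d\wedge T$ and $r>0$ with $1\le r^2\le2(d+T)$. Let $K_j^r$ be the set of points within distance $r$ of $K_j$. Our class is
$$\mathcal S=\big\{\mathbf M:\ \operatorname{rank}\mathbf M\le k,\ \ \mathbf Mv\in K_1^r\ \text{ and }\ \mathbf M^\top a\in K_2^r\ \text{ whenever }\|a\|,\|v\|\le1\big\}.$$
Thus $K_1$ describes the loadings and $K_2$ the latent series. The enlargement allows the structure to hold only approximately.

**Example 2.1.** Let $\mathbf M=\mathbf{UW}$, where the $k$ rows of $\mathbf W$ lie in a compact symmetric convex set $\mathcal W$. Suppose that the rows of $\mathbf U$ have norm at most one, as in [1]. Then $\mathbf M\in\mathcal S$ with $K_2=\sqrt{kd}\,\mathcal W$ and $K_1$ a large enough ball.

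We assume that each factor can be estimated when it is observed directly.

**Assumption 2.2.** There are $\kappa\ge1$ and possibly randomized maps $\Delta_1,\Delta_2$ such that
$$\sup_{x\in K_j^r}\mathbb E\|\Delta_j(x+\xi)-x\|^2\le\kappa^2r^2,\qquad j=1,2.$$

A $1$-Lipschitz estimator with risk at most $r^2$ on $K_j$ satisfies this with $\kappa=3$. Projections on convex sets and soft thresholding are $1$-Lipschitz.

**Definition 2.3.** For an integer $D\ge1$, the *detection radius* $\rho_D$ is the supremum of the $\rho\ge0$ for which some probability $\pi$ on $\{\mathbf M\in\mathcal S:\|\mathbf M\|_F\ge\rho\}$ satisfies
$$\mathbb E\langle\mathbf M,\mathbf M'\rangle^{2D}\le1,\qquad \mathbf M,\mathbf M'\text{ independent with law }\pi.$$

The name comes from testing $\mathbf M=0$ against $\mathbf M\sim\pi$. The projection of the likelihood ratio on polynomials of degree at most $2D$ has squared norm $\sum_{j\le2D}\mathbb E\langle\mathbf M,\mathbf M'\rangle^j/j!$, see [15].

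The size of the problem is any number $n\ge2+d+T+L+r+\kappa$. An *operation* is an arithmetic operation, comparison or square root on real numbers, a Gaussian or uniform draw, or a call to $\Delta_1$ or $\Delta_2$.

### 2.1. Estimation by increasing a volume

The estimator grows two subspaces $\mathcal U\subset\mathbb R^d$ and $\mathcal V\subset\mathbb R^T$ of small dimension. It tries to increase the product of the singular values $b_i$ of $\mathbf M$ compressed to these subspaces. The singular vectors $a_i,v_i$ of the compression give an approximation
$$\mathbf M\approx\sum_i\frac{(\mathbf Mv_i)(\mathbf M^\top a_i)^\top}{b_i}.$$
When no further increase is available, the terms with large $b_i$ can be estimated by the denoisers. The other terms add up to a matrix that is nearly undetectable, and hence has norm of order at most $r+\rho_D$. Section 5.3 gives the complete procedure.

## 3. Risk bounds

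### 3.1. The general case

**Theorem 3.1.** *Suppose that Assumption 2.2 holds. Let $D\ge1$ and $1\le\ell\le\log_2n$ be integers. There is a randomized estimator $\widehat{\mathbf M}$ such that*
$$\sup_{\mathbf M\in\mathcal S}\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\big(kD\ell\kappa\,n^{1/\ell}\big)^C(\log n)\,\big(r^2+\rho_D^2\big).\tag{1}$$
*It is computed in $n^{C(D+k^3\ell^2)}$ operations from $\mathbf X$ and three tensors of order $4D$ that do not depend on the data.*

For fixed $k,D,\ell$, the time is polynomial, and the exponent $C/\ell$ can be made as small as we wish. If $\ell=\lfloor\log_2n\rfloor$ and $k,D,\kappa$ are polylogarithmic in $n$, the time is quasi-polynomial and the factor in (1) is polylogarithmic.

**Definition 3.2.** An estimator *has degree $D$* if it takes values in the linear span of $P_1(\mathbf X),\dots,P_j(\mathbf X)$, where $j\le D$ and the $P_i$ are matrix-valued polynomials whose degrees add up to at most $D$. The polynomials may be random, independently of $\mathbf X$.

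The coefficients of the linear combination may be arbitrary functions of the data. In particular, any normalization is allowed.

**Theorem 3.3.**

1. *Every estimator has maximal risk at least $cr^2$ on $\mathcal S$.*
2. *Every estimator of degree $D$ has maximal risk at least $c\rho_D^2/D^6$ on $\mathcal S$.*
3. *Suppose that $K_1$ and $K_2$ both contain a vector of norm $L$. Any estimator with maximal risk at most $\kappa^2r^2$ on $\mathcal S$ yields maps satisfying Assumption 2.2, each using one call to it and $O(dT)$ operations.*

Up to the stated factors, precision $r$ is therefore efficiently attainable as soon as both factors can be efficiently denoised at precision $r$ and $\rho_D\lesssim r$. For sets of equal radius, the first condition is necessary for every algorithm. The second is necessary for estimators of degree $D$.

**Remark 3.4.** The enlargement is what links detection to estimation. Take $k=1$ and $d=T$, and let both factors be multiples of indicators of sets of size $s$, with $\sqrt d\ll s\ll d$. Without enlargement, the sum of the entries shows that the detection radius is at most $d/s$. Yet low-degree estimation of a planted submatrix fails until $\|\mathbf M\|_F^2$ is nearly of order $d$ [19]. This is much larger than $s+d^2/s^2$.

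### 3.2. The case $k=1$

In rank one, the detection radius can be computed from the two sets separately. For $\rho>0$, define
$$\omega_j(\rho)=\min\big(\mathbb E\langle u,u'\rangle^{2D}\big)^{1/(2D)},$$
where the minimum is over the common law of independent unit vectors $u,u'$ with $\rho u\in K_j^r$. Put $\omega_j(\rho)=\infty$ if there is no such vector.

**Proposition 3.5.** *If $k=1$, then $\rho_D=\sup\{\rho>0:\rho^2\omega_1(\rho)\omega_2(\rho)\le1\}$.*

### 3.3. Application: periodic time series

Suppose that only $s$ unknown series carry the signal, with $1\le s\le d$. Put $L=\sqrt{sT}$ and $\bar s=s\wedge\sqrt d$. Let $K_1$ be the set of vectors of norm at most $L$ with at most $s$ nonzero entries. Let $K_2$ be the set of $\tau$-periodic vectors of norm at most $L$, where $\tau\le T$.

**Corollary 3.6.** *Let $r^2=s+\tau$ and $\psi=\bar s\sqrt\tau$. Assumption 2.2 holds with polynomial-time denoisers and $\kappa^2=C\log(2d)$. For all $k$ and $D$,*
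$$cD^{-3/2}(r^2+\psi)\le r^2+\rho_D^2\le Ck\,d^{1/D}(r^2+\psi).\tag{2}$$

For $s=d$, the term $\psi$ is at most $r^2$, and we find the rate of [1]. For smaller $s$, it is the familiar threshold of sparse principal component analysis.

### 3.4. Application: time series with smooth trend

Keep $K_1$ and $L$. Let $(e_l)_{l\le T}$ be the real orthonormal Fourier basis, ordered by frequency. For $\beta\ge1/2$, take
$$K_2=\Big\{z:\sum_{l\le T}l^{2\beta}\langle z,e_l\rangle^2\le L^2\Big\}.$$

**Corollary 3.7.** *The conclusions of Corollary 3.6 hold with*
$$r^2=s+(sT)^{1/(2\beta+1)},\qquad \psi=(\bar s^{4\beta}sT)^{1/(4\beta+1)}.$$

For $s=d$, the term $\psi$ is a weighted geometric mean of the two terms of $r^2$. This explains why no computational cost appears in [1]. For $s\le\sqrt d$, we get $\psi=sT^{1/(4\beta+1)}$, which dominates once $s\gg T^{1/(4\beta+1)}\gg1$.

## 4. Model selection

Assume that we have at most $n$ candidate models $(K_1,K_2,r)$. Each has size at most $n$ and satisfies Assumption 2.2, with the same $k$ and $\kappa$.

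**Theorem 4.1.** *Given the tensors of each model, there is a single estimator, computed in $n^{C(D+k^3\ell^2)}$ operations, that satisfies (1) for every one of these models.*

In particular, the period, the number of active series and the radius $r$ can be chosen from a grid, and so can the smoothness.

## 5. Proofs

### 5.1. Additional notation

From now on matrices are not written in bold. Put
$$q=4D,\quad \Lambda=n^{1/\ell}\in[2,n],\quad \lambda=200k\Lambda^2\sqrt q,\quad \mu=12k^3\lambda^2\kappa,$$
$$\bar r=\kappa r,\quad \eta=n^{-2},\quad m=3k\ell,\quad \theta=kD\ell\kappa\Lambda.$$
Every $M\in\mathcal S$ has $\|M\|_{\rm op}\le n$, and $t\mathcal S\subset\mathcal S$ for $|t|\le1$.

We identify a multilinear form $F$ with its tensor of coefficients. We write $\|F\|$ for the Euclidean norm of that tensor and $F[x]=F(x,\dots,x)$. For a bounded random vector or matrix $U$, an independent copy $U'$ and an even integer $p$, define
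$$|U|_p=\|\mathbb EU^{\otimes p}\|^{1/p}=\big(\mathbb E\langle U,U'\rangle^p\big)^{1/(2p)}.$$
This is nondecreasing in $p$. The condition in Definition 2.3 reads $|M|_{2D}\le1$.

We use three elementary facts.

* **Cloning.** From $x+\xi$ one can generate $g$ independent copies of $x/\sqrt g+\xi$. Append $g-1$ independent standard Gaussian vectors and apply a $g\times g$ orthogonal matrix whose first column has all entries $g^{-1/2}$.
* **Reverse Markov inequality.** If $0\le V\le B$ and $\mathbb EV\ge2u>0$, then $\mathbb P(V\ge u)\ge u/B$.
* **Angles.** If $x\ne0$ and $\|y-x\|\le\|x\|/2$, then $\langle y/\|y\|,x\rangle^2\ge\frac34\|x\|^2$.

### 5.2. Some lemmas

The first lemma shows that undetectability is preserved by sums and products.

**Lemma 5.1.** *For any joint law of $(U,V)$, we have $|U+V|_p\le|U|_p+|V|_p$. For vectors, we also have $|UV^\top|_p\le|U|_{2p}|V|_{2p}$.*

*Proof.* Let $(U',V')$ be an independent copy. Then
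$$\mathbb E\langle U,V'\rangle^p=\langle\mathbb EU^{\otimes p},\mathbb EV^{\otimes p}\rangle\le|U|_p^p|V|_p^p.$$
Expand $\langle U+V,U'+V'\rangle$ into four terms and apply Minkowski's inequality in $L^p$. This gives the first claim. The second is the Cauchy–Schwarz inequality applied to $\langle U,U'\rangle^p\langle V,V'\rangle^p$. ∎

By duality, this produces the three tensors of Theorem 3.1.

**Lemma 5.2.** *There are $q$-linear forms $F_0,F_1,F_2$ of norm at most one, on $\mathbb R^{d\times T}$, $\mathbb R^d$ and $\mathbb R^T$ respectively, with the following property. Suppose that $M\in\mathcal S$ and*
$$\Big\|Y+\sum_{i=1}^ku_iw_i^\top-\mu M\Big\|_F\le2.\tag{3}$$
*If $F_0[Y]$, all the $F_1[u_i]$ and all the $F_2[w_i]$ are smaller than $\lambda^q$, then $\|M\|_F\le\rho_D$.*

*Proof.* Let $\Omega$ be the set of tuples $(Y,(u_i),(w_i),M)$ satisfying (3) with $M\in\mathcal S$ and $\|M\|_F>\rho_D$. If $\Omega$ is empty, take zero forms. Otherwise, associate with each tuple the vector
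$$\Phi=\Big(Y^{\otimes q},\ \sum_iu_i^{\otimes q},\ \sum_iw_i^{\otimes q}\Big).$$

We claim that $\|\mathbb E\Phi\|\ge(3k\lambda)^q$ for every finitely supported law on $\Omega$. Suppose not. Since $q$ is even, the tensors $\mathbb Eu_i^{\otimes q}$ have nonnegative inner products with one another, and so do the $\mathbb Ew_i^{\otimes q}$. Hence $|Y|_q$, $|u_i|_q$ and $|w_i|_q$ are all at most $3k\lambda$. Lemma 5.1 gives
$$\mu|M|_{2D}\le2+3k\lambda+k(3k\lambda)^2\le\mu.$$
As the support is finite, the smallest value of $\|M\|_F$ exceeds $\rho_D$. This contradicts Definition 2.3 and proves the claim.

Let $\Theta$ be the point of smallest norm in the closed convex hull of the vectors $\Phi$, and put $(F_0,F_1,F_2)=\Theta/\|\Theta\|$. On $\Omega$,
$$F_0[Y]+\sum_iF_1[u_i]+\sum_iF_2[w_i]\ge\|\Theta\|\ge(2k+1)\lambda^q.$$
So one of the $2k+1$ terms is at least $\lambda^q$. ∎

Next, a form that is large at $x$ yields a direction weakly correlated with $x$.

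**Lemma 5.3.** *Let $F$ be a $q$-linear form with $\|F\|\le1$ and $F[x]\neq0$. Let $y$ be a square-integrable random vector such that, for every vector $f$,*
$$\mathbb E\log|\langle f,y\rangle|\ge\log|\langle f,x\rangle|-c_0.\tag{4}$$
*From $F$ and $q$ independent copies of $y$, one can compute a random unit vector $w$, independent of $y$, with*
$$\mathbb E\langle w,y\rangle^2\ge e^{-2c_0}|F[x]|^{2/q}.$$
*In dimension at most $n^2$, this takes $n^{CD}$ operations. Any Gaussian vector with mean $x$ satisfies (4) with $c_0=1$.*

*Proof.* Let $y_1,\dots,y_q$ be the copies, and let $G_j=F(y_1,\dots,y_j,\cdot,\dots,\cdot)$. Applying (4) to one argument at a time gives
$$\mathbb E\log|G_q|\ge\log|F[x]|-qc_0.$$
In particular, all the $G_j$ are nonzero almost surely.

Choose $j$ uniformly in $\{0,\dots,q-1\}$. View $G_j/\|G_j\|$ as a family of vectors $(f_\alpha)$ in its first free argument, indexed by the coordinates $\alpha$ of the other arguments. Then $\sum_\alpha\|f_\alpha\|^2=1$. Choose $\alpha$ with probability $\|f_\alpha\|^2$ and return $w=f_\alpha/\|f_\alpha\|$. By Jensen's inequality,
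$$\log\mathbb E\langle w,y\rangle^2=\log\mathbb E\,\frac1q\sum_{j<q}\frac{\|G_{j+1}\|^2}{\|G_j\|^2}\ge\frac2q\,\mathbb E\log\frac{|G_q|}{\|F\|}.$$
This proves the bound.

For the last claim, the density of $\mathcal N(1,\sigma^2)$ at $t$ is at most $(2\pi e)^{-1/2}/|1-t|$, whatever $\sigma>0$. A variable $V$ with this law therefore satisfies
$$\mathbb E\log|V|\ge-\frac1{\sqrt{2\pi e}}\int_{-1}^1\frac{\log(1/|t|)}{1-t}\,dt=-\frac{\pi^2}{4\sqrt{2\pi e}}>-1.\qquad∎$$

If the form stays large on a ball around $x$, we can remove the directions already found and repeat.

**Lemma 5.4.** *Let $x$ belong to $\mathbb R^d$ or $\mathbb R^T$, with $\|x\|\le n$, and let $1\le b\le n$. Let $F$ be a $q$-linear form with $\|F\|\le1$ such that*
$$F[x-h]\ge(\lambda\sqrt b)^q\quad\text{whenever }\|h\|\le\lambda b.\tag{5}$$
*From $F$, $b$ and two independent copies of $x+\xi$, one can compute in $n^{CD}$ operations a unit vector $a$ such that $\mathbb P(|\langle a,x\rangle|\ge2\Lambda b)\ge n^{-2}$.*

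*Proof.* Let $\nu=\lceil b\rceil\le2b$. Clone the first observation into $\nu q$ independent copies of $x+\sqrt{\nu q}\,\xi$. Start with the projection $P_0=0$. In round $t=1,\dots,\nu$, multiply $q$ unused copies by $I-P_{t-1}$ and apply Lemma 5.3 to obtain $w_t$. Let $P_t$ be the orthogonal projection on the span of $w_1,\dots,w_t$. If the procedure of Lemma 5.3 meets a zero tensor, take any unit vector for $w_t$.

We always have
$$\|P_tx\|^2-\|P_{t-1}x\|^2\ge\langle w_t,(I-P_{t-1})x\rangle^2.$$
On the event $\|P_{t-1}x\|\le\lambda b$, condition (5) applies with $h=P_{t-1}x$. The conditional expectation of the right side is then at least
$$e^{-2}\lambda^2b-\nu q\ge\lambda^2b/10.$$
If $\mathbb P(\|P_\nu x\|>\lambda b)\le1/2$, each of these $\nu$ events has probability at least $1/2$, so $\mathbb E\|P_\nu x\|^2\ge\lambda^2b^2/20$. In the opposite case the same bound is immediate. By the reverse Markov inequality, $\|P_\nu x\|^2\ge\lambda^2b^2/40$ with probability at least $2n^{-2}$.

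Let $y=x+\xi$ be the second observation, and return $a=P_\nu y/\|P_\nu y\|$. With conditional probability at least $1/2$,
$$\|P_\nu\xi\|^2\le2\nu\le\lambda^2b^2/160.$$
When both events occur, $\langle a,x\rangle^2\ge\frac34\cdot\lambda^2b^2/40\ge4\Lambda^2b^2$. ∎

We finally define the measure of progress. Fix $N\in\mathcal S$. For subspaces $\mathcal U\subset\mathbb R^d$ and $\mathcal V\subset\mathbb R^T$, let
$$\operatorname{vol}(\mathcal U,\mathcal V)=\max\ \eta^{-p}\big|\det(a_i^\top Nv_l)_{i,l\le p}\big|.$$
The maximum is over $p\ge0$ and vectors $a_i\in\mathcal U$, $v_l\in\mathcal V$ of norm at most one. The empty determinant equals one.

Let $P_{\mathcal U},P_{\mathcal V}$ be the orthogonal projections. Let $b_1^*,\dots,b_j^*$ be those singular values of $P_{\mathcal U}NP_{\mathcal V}$ that are at least $\eta$, and let $a_i^*,v_i^*$ be corresponding singular vectors. Put
$$S=N-\sum_{i\le j}\frac{(Nv_i^*)(N^\top a_i^*)^\top}{b_i^*}.$$

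**Lemma 5.5.** *We have $\operatorname{vol}(\mathcal U,\mathcal V)=\prod_{i\le j}(b_i^*/\eta)\in[1,\Lambda^m]$. For unit vectors $a,v$ and $i\le j$,*
$$\frac{\operatorname{vol}(\mathcal U+\mathbb Ra,\mathcal V)}{\operatorname{vol}(\mathcal U,\mathcal V)}\ge\frac{|a^\top Nv_i^*|}{b_i^*},\qquad\frac{\operatorname{vol}(\mathcal U+\mathbb Ra,\mathcal V+\mathbb Rv)}{\operatorname{vol}(\mathcal U,\mathcal V)}\ge\frac{|a^\top Sv|}{\eta}.$$
*The first inequality also holds with the two sides exchanged.*

*Proof.* For given $p$, the largest determinant is the product of the $p$ largest singular values of $P_{\mathcal U}NP_{\mathcal V}$. This gives the formula, and the upper bound $(n/\eta)^k=\Lambda^m$.

The matrix $(a_i^{*\top}Nv_l^*)$ is diagonal. Replacing $a_i^*$ by $a$ multiplies its determinant by $a^\top Nv_i^*/b_i^*$. Appending the pair $(a,v)$ multiplies it by the Schur complement $a^\top Sv$. ∎

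### 5.3. Proof of Theorem 3.1

We first construct a *trial* that succeeds with small probability. We then repeat it and select one of the outputs.

**Step 1: the trial.** The trial receives $g=(m+1)((2k+1)q+1)$ independent copies of $N+\varepsilon$, where $N\in\mathcal S$. It starts from $\mathcal U=\{0\}$ and $\mathcal V=\{0\}$, and runs for at most $m+1$ stages. Each stage uses fresh copies and adds at most one vector to each subspace. The trial returns $0$ if it never stops or if an instruction is undefined.

A stage begins with a guess. Draw $j$ uniformly in $\{0,\dots,k\}$. For $i\le j$, draw $a_i$ and $v_i$ uniformly in the unit balls of $\mathcal U$ and $\mathcal V$, and $b_i$ uniformly in $[\eta,n]$. The guess is *good* if $j$ is the number in Lemma 5.5 and all of $a_i,v_i,b_i$ are within $n^{-8}$ of $a_i^*,v_i^*,b_i^*$. The subspaces have dimension at most $m$, so this has probability at least $n^{-Ckm}$.

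Put
$$x_i=Nv_i\in K_1^r,\qquad z_i=N^\top a_i\in K_2^r,\qquad N_i=x_iz_i^\top/b_i.$$
One fresh copy gives an observation $x_i+\xi$: multiply it by $v_i$ and add noise to bring the variance to one. The same holds for $z_i$.

For a good guess, each $N_i$ differs from the corresponding term in the definition of $S$ by at most $2n^{-4}+n^{-2}\le1/k$ in Frobenius norm. Hence
$$\Big\|N-\sum_iN_i-S\Big\|_F\le1.\tag{6}$$
Call a unit vector $a$ a *pivot* if $|\langle a,x_i\rangle|\ge2\Lambda b_i$ for some $i$. For a good guess, this implies $|a^\top Nv_i^*|\ge\Lambda b_i^*$. By Lemma 5.5, adding a pivot to $\mathcal U$ multiplies the volume by at least $\Lambda$. Pivots for $\mathcal V$ are defined in the same way with the $z_i$.

Split the indices into
$$I_0=\{i:b_i<1\},\qquad I_1=\{i:1\le b_i<\bar r\},\qquad I_2=\{i:b_i\ge\bar r\},$$
and let $Y=N-\sum_{i\notin I_0}N_i$. At most $2k+1$ fresh copies give the unbiased estimate
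$$\widehat Y=N+\varepsilon-\sum_{i\notin I_0}\frac{(x_i+\xi_i)(z_i+\xi_i')^\top}{b_i},$$
in which all the noises are independent.

After the guess, the stage performs one of the following five actions, chosen uniformly. All choices within an action are also uniform.

* **(a)** Add a coordinate vector to $\mathcal U$ and a coordinate vector to $\mathcal V$.
* **(b)** Choose $i$. Add $\Delta_1(x_i+\xi)$ to $\mathcal U$, or $\Delta_2(z_i+\xi)$ to $\mathcal V$.
* **(c)** Choose $i\in I_1$. Apply Lemma 5.4 to $(x_i,b_i,F_1)$ or to $(z_i,b_i,F_2)$, and add its output to the corresponding subspace.
* **(d)** Apply Lemma 5.3 to $F_0$ and $q$ copies of $\widehat Y$. This gives a matrix $H$ with $\|H\|_F=1$. Add a column of $H$ to $\mathcal U$, or a row of $H$ to $\mathcal V$, or $H(z_i+\xi)$ to $\mathcal U$ for some $i\in I_0$.
* **(e)** Stop and return $\widehat N=\sum_{i\in I_2}\Delta_1(x_i+\xi_i)\,\Delta_2(z_i+\xi_i')^\top/b_i$.

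Actions (a)–(d) *succeed* if they multiply the volume by at least $\Lambda$. Action (e) *succeeds* if
$$\|\widehat N-N\|_F\le\mu(\rho_D+r).\tag{7}$$

**Step 2: after a good guess, some action succeeds with probability at least $n^{-C}$.**

*Action (a).* If $\|S\|_F>1$, some entry of $S$ has absolute value at least $1/n\ge\Lambda\eta$. Then (a) succeeds with probability at least $n^{-2}$, by Lemma 5.5. In view of (6), we may therefore assume that
$$\Big\|Y-\sum_{i\in I_0}N_i\Big\|_F\le2.\tag{8}$$

*Action (b).* With probability at least $3/4$, the error of a denoiser is at most $2\bar r$. If $\|x_i\|\ge4\Lambda(b_i\vee\bar r)$, its normalized output is then a pivot. The same applies to $z_i$. We may therefore assume that
$$\|x_i\|,\ \|z_i\|\le4\Lambda(b_i\vee\bar r)\quad\text{for all }i.\tag{9}$$

*Action (c).* If (5) holds for one of the available choices, Lemma 5.4 gives a pivot with probability at least $n^{-2}$. We may therefore assume that, for each $i\in I_1$, there are $h_i,h_i'$ of norm at most $\lambda b_i$ such that
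$$u_i=\frac{x_i-h_i}{\sqrt{b_i}},\quad w_i=\frac{z_i-h_i'}{\sqrt{b_i}}\qquad\text{satisfy}\qquad F_1[u_i]<\lambda^q,\quad F_2[w_i]<\lambda^q.\tag{10}$$

*Action (d).* Suppose that $F_0[Y]\ge\lambda^q$. Given the $\xi_i'$, the matrix $\widehat Y$ is Gaussian. Its conditional mean is itself Gaussian with mean $Y$. So (4) holds with $c_0=2$. For fixed $H$ with $\|H\|_F=1$,
$$\mathbb E\langle H,\widehat Y\rangle^2=\Psi(H):=\langle H,Y\rangle^2+1+\sum_{i\notin I_0}\frac{\|H^\top x_i\|^2+\|Hz_i\|^2+1}{b_i^2}.$$
Lemma 5.3 gives $\mathbb E\Psi(H)\ge e^{-4}\lambda^2$. Since $\Psi\le n^C$, we have $\Psi(H)\ge\lambda^2/110$ with probability at least $n^{-C}$. Fix such an $H$.

The number $\|H^\top x_i\|^2$ is a weighted average of $\langle a,x_i\rangle^2$ over the normalized columns $a$ of $H$. So if $\|H^\top x_i\|\ge2\Lambda b_i$ for some $i$, one of these columns is a pivot. Likewise, if $\|Hz_i\|\ge2\Lambda b_i$ for some $i$, a normalized row is a pivot.

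If neither occurs, then
$$\langle H,Y\rangle^2\ge\lambda^2/110-1-k(8\Lambda^2+1)\ge\lambda^2/200.$$
By (8), some $i\in I_0$ then satisfies $|x_i^\top Hz_i|\ge\lambda b_i/(20k)$. By symmetry of $\xi$ and Markov's inequality, with probability at least $1/4$ we have both
$$|x_i^\top H(z_i+\xi)|\ge|x_i^\top Hz_i|\qquad\text{and}\qquad\|H\xi\|\le2.$$
As $b_i<1$, the vector $H(z_i+\xi)$ then has norm at most $2\Lambda+2\le3\Lambda$. Its normalization $a$ satisfies
$$|\langle a,x_i\rangle|\ge\frac{\lambda b_i}{60k\Lambda}\ge2\Lambda b_i,$$
so it is a pivot. In all cases (d) succeeds with probability at least $n^{-C}$. We may therefore assume that
$$F_0[Y]<\lambda^q.\tag{11}$$

*Action (e).* It remains to show that (e) succeeds under (8)–(11). Put
$$R=N-\sum_{i\in I_2}N_i,\qquad \widetilde R=\sum_{i\in I_0}N_i+\sum_{i\in I_1}u_iw_i^\top.$$
The matrix $\widetilde R$ has rank at most $k$. For $i\in I_1$, we have $b_i<\bar r$, so (9) gives
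$$\|N_i-u_iw_i^\top\|_F\le\lambda\|z_i\|+\lambda\|x_i\|+\lambda^2b_i\le(8\lambda\Lambda+\lambda^2)\bar r.$$
Together with (8), this yields
$$\|R-\widetilde R\|_F\le2k\lambda^2\bar r\le\mu r/2.\tag{12}$$

Next, $R=\Gamma N=N\Gamma'$, where
$$\Gamma=I-\sum_{i\in I_2}\frac{x_ia_i^\top}{b_i},\qquad\Gamma'=I-\sum_{i\in I_2}\frac{v_iz_i^\top}{b_i}.$$
By (9), both matrices have operator norm at most $1+4k\Lambda\le\mu/2$. For $\|v\|\le1$, the vector $Rv/\mu=N\Gamma'v/\mu$ therefore lies in $\frac12K_1^r$, hence within $r/2$ of $K_1$. By (12), $\widetilde Rv/\mu\in K_1^r$. The same argument with $\Gamma$ applies to the transpose. Thus $\widetilde R/\mu\in\mathcal S$.

Apply Lemma 5.2 to $M=\widetilde R/\mu$, with $u_i=0$ and $w_i=0$ for $i\notin I_1$. Its hypotheses are (8), (10) and (11). We obtain $\|\widetilde R\|_F\le\mu\rho_D$, and so
$$\|R\|_F\le\mu\rho_D+\mu r/2.$$

Finally, Assumption 2.2, independence and (9) give
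$$\mathbb E\Big\|\widehat N-\sum_{i\in I_2}N_i\Big\|_F\le\sum_{i\in I_2}\frac{\bar r\|z_i\|+\bar r\|x_i\|+\bar r^2}{b_i}\le9k\Lambda\bar r\le\frac{\mu r}4.$$
So (7) holds with probability at least $1/2$. This completes Step 2.

Conditionally on the past, each stage therefore succeeds with probability at least $n^{-Ckm}$. By Lemma 5.5, the volume can be multiplied by $\Lambda$ at most $m$ times. Hence the trial returns a matrix satisfying (7) with probability at least
$$p=n^{-Ckm^2}.$$

**Step 3: repetition with the same data.** Clone $X$ into independent matrices $X_1=M/\sqrt2+Z_1$ and $X_2=M/\sqrt2+Z_2$. Run $J=\lceil n^3/p^2\rceil$ trials. For each one, draw a new standard Gaussian matrix $Z'$ and clone $(X_1+\sqrt3Z')/2$ into $g$ copies. The trial then has the required input with $N=M/\sqrt{8g}$. Given $Z_1$, the trials are independent and have a common success probability $h(Z_1)$.

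We use Borell's reverse hypercontractive inequality [5] in the following form. If $Z,\widetilde Z$ are jointly Gaussian standard vectors with cross-covariance $I/2$, and $f,\varphi\ge0$, then
$$\mathbb E\,f(Z)\varphi(\widetilde Z)\ge\big(\mathbb E\sqrt{f(Z)}\big)^2\Big(\mathbb E\sqrt{\varphi(\widetilde Z)}\Big)^2.$$
Take $Z=Z_1$ and $\widetilde Z=(Z_1+\sqrt3Z')/2$. Let $\varphi(\widetilde Z)\in[0,1]$ be the success probability given $\widetilde Z$, and let $f=\mathbf 1\{h\le u\}$. We get
$$u\,\mathbb P(h\le u)\ge\mathbb P(h\le u)^2p^2,$$
that is, $\mathbb P(h\le u)\le u/p^2$. The probability that all trials fail is therefore at most
$$\mathbb Ee^{-Jh}=\int_0^\infty Je^{-Ju}\,\mathbb P(h\le u)\,du\le\frac1{Jp^2}\le n^{-3}.$$

Let $A_1,\dots,A_J$ be the outputs multiplied by $\sqrt{8g}$, and let $A_0=0$. Since $\|M\|_F^2\le n^3$,
$$\mathbb E\min_l\|A_l-M\|_F^2\le8g\mu^2(\rho_D+r)^2+1\le\theta^C(r^2+\rho_D^2).$$

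**Step 4: selection.** Let $\widehat M$ be the candidate closest to $\sqrt2X_2$, and let $A_*$ be the candidate closest to $M$. Let $G$ be the maximum of $0$ and of the variables $\langle Z_2,A_l-A_*\rangle/\|A_l-A_*\|_F$, over $A_l\ne A_*$. Expanding the squares gives
$$\|\widehat M-M\|_F^2-\|A_*-M\|_F^2\le2\sqrt2\,G\,\big(\|\widehat M-M\|_F+\|A_*-M\|_F\big).$$
Hence $\|\widehat M-M\|_F\le\|A_*-M\|_F+2\sqrt2\,G$. The candidates are independent of $Z_2$, so
$$\mathbb EG^2\le C\log(J+1)\le Ckm^2\log n.$$
As $r\ge1$, this proves (1). Each trial takes $n^{CD}$ operations, and $J\le n^{Ck^3\ell^2}$. ∎

### 5.4. Proof of Theorem 3.3

We first show that a polynomial hardly changes when an undetectable signal is added.

**Lemma 5.6.** *Let $P$ be a nonzero vector-valued polynomial of degree at most $D$. Let $Z$ be standard Gaussian, and let $N$ be bounded and independent of $Z$, with $|N|_{2D}\le t:=c/D^3$. If $c$ is small enough, then with probability at least $0.8$,*
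$$\|P(Z+N)-P(Z)\|\le\|P(Z)\|/10.$$

*Proof.* We recall Kane's argument. Let $f$ be a nonzero scalar polynomial of degree at most $D$, and let $Z'$ be an independent copy of $Z$. The function $\phi(\alpha)=f(Z\cos\alpha+Z'\sin\alpha)$ is a trigonometric polynomial of degree at most $D$. Hence
$$|\phi'(\alpha)/\phi(\alpha)|\le D+\sum_\zeta|e^{\mathrm i\alpha}-\zeta|^{-1},$$
where the sum has at most $2D$ terms. For $u\ge2D$, the left side exceeds $u$ only if $e^{\mathrm i\alpha}$ is within $4D/u$ of some $\zeta$. The law of $(\phi(\alpha),\phi'(\alpha))$ does not depend on $\alpha$. Averaging over $\alpha$ therefore gives
$$\mathbb P\big(|\langle\nabla f(Z),Z'\rangle|>u|f(Z)|\big)\le CD^2/u.$$
For $0<u<2D$ this bound is trivial.

Now let $Q$ be a vector-valued polynomial of degree at most $D$. Apply the bound to $f=\langle\xi,Q\rangle$, with $\xi$ independent of $(Z,Z')$. Given $Z$, the variable $\xi^\top\nabla Q(Z)Z'$ has variance $\|\nabla Q(Z)\|^2$ and kurtosis at most $9$. By the Paley–Zygmund inequality, its absolute value is at least $\|\nabla Q(Z)\|/2$ with probability at least $1/16$. Also, $|\langle\xi,Q(Z)\rangle|>6\|Q(Z)\|$ has probability at most $1/36$. Since $1/16>1/36$, it follows that
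$$\mathbb P\big(\|\nabla Q(Z)\|>u\|Q(Z)\|\big)\le CD^2/u.$$

Apply this to $Q=\nabla^jP$ for $j<D$, with $u$ a large multiple of $D^3$. With probability at least $0.9$, we have $\|\nabla^jP(Z)\|\le u^j\|P(Z)\|$ for all $j\le D$.

For a fixed $j$-linear map $A$ with $j\le D$,
$$\mathbb E\|A[N]\|^2\le\|A\|^2\,\|\mathbb EN^{\otimes2j}\|\le\|A\|^2t^{2j}.$$
On the preceding event, Taylor's formula therefore gives
$$\mathbb E_N\|P(Z+N)-P(Z)\|\le(e^{ut}-1)\|P(Z)\|\le\|P(Z)\|/100.$$
Markov's inequality concludes the proof. ∎

*Part 1.* For a fixed unit vector $u$, the class contains $uz^\top$ for every $z\in\mathbb R^T$ with $\|z\|\le r$. Give $\lfloor r^2\wedge T\rfloor$ coordinates of $z$ independent uniform signs, and set the others to zero. The Bayes risk is at least a constant for each such coordinate. The same argument applies with $d$ in place of $T$. Since $r^2\le4(d\vee T)$, the claim follows.

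*Part 2.* If $\rho_D^2\le160D$, the claim follows from Part 1. Otherwise, take a prior as in Definition 2.3 with $\rho=\rho_D/2$, and let the signal be $N=tM\in\mathcal S$, with $t$ as in Lemma 5.6.

Condition on the polynomials. Keep a maximal subfamily whose exterior product $P$ is not identically zero. This does not change their span, outside a null set. If the subfamily is empty, the estimator is zero and the claim is clear. Otherwise, let $\Pi_X$ be the orthogonal projection on the span at the point $X$.

The polynomial $P$ has degree at most $D$. By Lemma 5.6, with probability at least $0.8$, the angle between $P(\varepsilon+N)$ and $P(\varepsilon)$ has sine at most $1/10$. Its cosine is the product of the cosines of the principal angles between the two spans. Hence $\|\Pi_{\varepsilon+N}-\Pi_\varepsilon\|_{\rm op}\le1/10$.

For a fixed $H$ with $\|H\|_F=1$, we have $\mathbb E\langle H,N\rangle^2\le|N|_2^2\le t^2$. So $\mathbb E\|\Pi_\varepsilon N\|_F^2\le Dt^2$. With probability at least $0.9$,
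$$\|\Pi_\varepsilon N\|_F^2\le10Dt^2\le\|N\|_F^2/4.$$
With probability at least $0.7$ both events hold, and then $\|\Pi_{\varepsilon+N}N\|_F\le0.6\|N\|_F$. Every matrix in the span is then at distance at least $0.8\,t\rho$ from $N$. This proves Part 2.

*Part 3.* Let $u$ be a unit vector with $Lu\in K_1$. For every $z\in K_2^r$, we have $\|z\|\le L+r$, so $uz^\top\in\mathcal S$. Given $y=z+\xi$, form $X=uy^\top+(I-uu^\top)Z$ with an independent standard Gaussian matrix $Z$. It has the law of $uz^\top+\varepsilon$. Return $\Delta_2(y)=\widehat M^\top u$, whose error is at most $\|\widehat M-uz^\top\|_F$. The map $\Delta_1$ is built in the same way. ∎

### 5.5. Proof of Proposition 3.5

Shrinking every matrix of a prior to norm exactly $\rho$ keeps it in $\mathcal S$ and does not increase the moment in Definition 2.3. For unit vectors $u,w$, the matrix $\rho uw^\top$ belongs to $\mathcal S$ if and only if $\rho u\in K_1^r$ and $\rho w\in K_2^r$. It is thus enough to show that the minimum over joint laws of
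$$\mathbb E\big(\langle u,u'\rangle\langle w,w'\rangle\big)^{2D}=\big\|\mathbb E\,u^{\otimes2D}\otimes w^{\otimes2D}\big\|^2$$
equals $(\omega_1(\rho)\omega_2(\rho))^{2D}$.

A product of two minimizing laws attains this value. Conversely, normalize the point of smallest norm in the convex hull of the admissible $u^{\otimes2D}$. This gives a unit form $G_1$ with $G_1[u]\ge\omega_1(\rho)^D$ for every admissible $u$. Define $G_2$ likewise. Taking the inner product with $G_1\otimes G_2$ gives the reverse inequality. ∎

### 5.6. Proof of Corollaries 3.6 and 3.7

In the smooth case, put $\tau_*=(L^2/\bar s)^{2/(4\beta+1)}\ge1$. Then $\psi=\bar s\sqrt{\tau_*}=L^2\tau_*^{-2\beta}$.

*Denoisers.* Soft thresholding has risk at most $(2\log d+1)(s+1)$ on $K_1$, see [9]. On $K_2$, use the projection on the periodic vectors, or on the first $\lceil L^{2/(2\beta+1)}\rceil\wedge T$ Fourier vectors. Its risk is at most $Cr^2$. All these maps are $1$-Lipschitz, so Assumption 2.2 follows.

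*Upper bound.* In the periodic case, let $\Pi$ be the projection on the periodic vectors. In the smooth case, put $\tau=\lceil\tau_*\rceil\wedge T$ and let $\Pi$ be the projection on the first $\tau$ Fourier vectors. In both cases $\Pi$ has rank $\tau$, and every $M\in\mathcal S$ satisfies
$$\|M(I-\Pi)\|_F^2\le2k(\psi+r^2).$$

The polynomial
$$G[M]=\sum_{i\le d}\Big(\frac{\|M_{i,\cdot}\Pi\|^2}{\sqrt\tau}\Big)^D+\Big(\frac{\|M\Pi\|_F^2}{\sqrt{d\tau}}\Big)^D$$
comes from a $2D$-linear form of norm at most $\sqrt d+1$. If $|M|_{2D}\le1$, then $\mathbb EG[M]\le2\sqrt d$. With $\chi=(2\sqrt d)^{1/D}$, some $M$ in the support therefore satisfies
$$\max_i\|M_{i,\cdot}\Pi\|^2\le\chi\sqrt\tau,\qquad\|M\Pi\|_F^2\le\chi\sqrt{d\tau}.$$
For a unit vector $v$, the vector $M\Pi v$ has norm at most $r$ outside some set of $s$ coordinates. So $\|M\Pi\|_{\rm op}^2\le s\chi\sqrt\tau+r^2$. Combining the two bounds gives
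$$\|M\Pi\|_F^2\le k(\chi\bar s\sqrt\tau+r^2).$$
This proves the right-hand inequality in (2).

*Lower bound.* We may assume that $\psi>s$, since $r^2\ge s$. In the smooth case this gives $\tau_*^{2\beta}=sT/\psi<T$, hence $\tau_*\le T$. We now take $\tau=\lfloor\tau_*\rfloor$ in that case, and redefine $\Pi$ accordingly.

Let $u$ be the normalized indicator of a uniform random set of $\lfloor\bar s\rfloor$ rows. Two independent such sets share at least $j$ elements with probability at most $1/j!$, because $\bar s^2\le d$. Hence $|u|_{2D}^2\le CD/\bar s$.

Let $w$ be independent of $u$, with independent uniform coordinates $\pm\tau^{-1/2}$ in an orthonormal basis of the range of $\Pi$. Khintchine's inequality gives $|w|_{2D}^2\le\sqrt{2D/\tau}$.

For $\rho^2=c\psi D^{-3/2}$ with $c$ small, the matrix $\rho uw^\top$ belongs to $\mathcal S$ and satisfies $|\rho uw^\top|_{2D}\le1$. So $\rho_D\ge\rho$. ∎

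### 5.7. Proof of Theorem 4.1

Run Steps 1–3 of Section 5.3 for every model, with the same $X_1$. Apply Step 4 once to the union of the lists. If $M$ belongs to one of the classes, the bound of Step 3 for that class holds for the union. The number of candidates and the number of operations are multiplied by at most $n$, which only changes the constants $C$. ∎
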